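# Complexity of learning from positive and negative examples in varieties of concept lattices

Claude

*Autonomous unpublished manuscript*

## Abstract

Concept-based learning is considered under the assumption that the concept lattice of all examples, undetermined ones included, belongs to a given lattice variety. The example to be classified is assumed irreducible, and so are the negative examples when hypotheses are generated. Under the exponential time hypothesis, classification takes polynomial time, and minimal hypotheses can be generated in output-polynomial time, exactly when the finite members of the variety are $n$-distributive for some fixed $n$. The same condition is unconditionally equivalent to first-order definability of classification. Under the strong exponential time hypothesis, the least such $n$ is the exponent of the running time, up to an additive constant. In a finitely based modular variety, classification either is polynomial or takes time $N^{\log_p N+O(1)}$ for a prime $p$ determined by the variety, and under the strong hypothesis the latter exponent is asymptotically optimal. In semidistributive lattices, deciding whether a further minimal hypothesis exists is NP-complete even without undetermined examples.

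*Keywords:* Concept lattices; Learning; Lattice varieties; Algorithmic complexity

## 1. Introduction

In the learning model studied by Kuznetsov [17], a hypothesis is an intersection of descriptions of positive examples that is contained in no negative example. Counting minimal hypotheses, optimizing their size and classifying a new example are all intractable [17]. So is generating minimal hypotheses in output-polynomial time [2]. This leaves the question of which properties of the concept lattice make learning tractable.

Earlier answers concern individual classes of lattices. Generating minimal hypotheses amounts to dualization in a lattice [2]. This problem is quasi-polynomial in distributive lattices [8] and hard in lattices given by implications with two-element premises [6]. Nourine and Vilmin [19] generate maximal consistent closed sets in incremental polynomial time when the Carathéodory number is bounded.

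Here the question is answered for all lattice varieties at once, and more generally for all classes closed under sublattices and finite products. We assume that the relevant examples are irreducible and that undetermined examples belong to the context, as in [17, Definition 2]. Under the exponential time hypothesis, a set of identities then makes classification and generation tractable if and only if it implies, in finite lattices, one of Huhn's $n$-distributive laws [12]. The algorithms adapt known arguments for hypergraphs of bounded rank [3,7,19]. The main new result is the converse: *every* finite lattice that violates such a law yields matching lower bounds in the sublattices of its powers.

Section 2 contains the definitions and Section 3 the algorithms. Section 4 realizes domination problems inside a prescribed variety. The dichotomy is proved in Section 5, and modular varieties are treated in Section 6. Section 7 examines the assumptions on examples.

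## 2. Main definitions: concepts, hypotheses, and identities

Let $K=(G,M,I)$ be a finite context with derivation operators $(\cdot)'$ and concept lattice $\mathfrak B(K)$ [10]. Put $N=|G|+|M|$ and $\gamma g=(g'',g')$. For $A\subseteq G$,
$$g\in A''\iff A'\subseteq g'\iff \gamma g\le\bigvee_{p\in A}\gamma p .$$
An object $g$ is *irreducible* if $\gamma g$ is join-irreducible. We write $J(L)$ and $M(L)$ for the sets of join- and meet-irreducible elements of a finite lattice $L$, and $j_*$ for the unique lower cover of $j\in J(L)$. The *reduced context* $(J(L),M(L),\le)$ has concept lattice $L$.

The objects are partitioned into positive, negative and undetermined examples, $G=G_+\cup G_-\cup G_\tau$. The target attribute is not a member of $M$.

**Definition 1.** A set $A\subseteq G_+$ is *safe* if $A''\cap G_-=\emptyset$. A (*positive*) *hypothesis* is a set $A'$ with $A$ safe. It is a hypothesis *for* $g\in G_\tau$ if $A'\subseteq g'$.

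This is equivalent to the definition in [17]. If $A$ is safe, then so is $A''\cap G_+$. Hence minimal hypotheses correspond bijectively to maximal safe sets. We study two problems.

**Classification.**

*Instance:* A context $K$ and an irreducible $g\in G_\tau$.

*Question:* Is there a positive hypothesis for $g$?

**Additional hypothesis.**

*Instance:* A context $K$ with irreducible negative examples, and $k$ of its minimal hypotheses.

*Question:* Is there another minimal hypothesis?

The verdict on $g$ (positive, negative, contradictory or none) is obtained by solving the first problem once for each sign. An output-polynomial algorithm for generating minimal hypotheses solves the second in polynomial time: run it for the time allowed for $k$ outputs.

**Definition 2** [12]. A lattice is *$n$-distributive* if it satisfies
$$x\wedge\bigvee_{i=0}^n y_i=\bigvee_{i=0}^n\Big(x\wedge\bigvee_{l\ne i}y_l\Big).$$
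The *index* of a finite lattice is the least $n\ge1$ for which this holds.

Index 1 means distributivity.

**Definition 3.** A class $\mathcal V$ of lattices is *closed* if it has a nontrivial member and is closed under isomorphisms, sublattices and finite direct products. Its *index* is the supremum of the indices of its finite members. A problem is considered *on $\mathcal V$* if its instances satisfy $\mathfrak B(K)\in\mathcal V$.

Every nontrivial variety or quasivariety is closed.

The exponential time hypothesis (ETH) states that, for some $\delta>0$, 3-SAT with $v$ variables has no $O(2^{\delta v})$ algorithm. Its strong form (SETH) states that for every $\delta>0$ there is $w$ such that $w$-SAT has no $O(2^{(1-\delta)v})$ algorithm [14].

## 3. Lattice-theoretic interpretation of the index

A set $X\subseteq L$ *covers* $j\in J(L)$ if $j\le\bigvee X$. The cover is *irredundant* if no proper subset covers $j$. The following fact is well known (see [18]).

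**Lemma 1.** *A finite lattice is $n$-distributive if and only if every irredundant cover of a join-irreducible element has at most $n$ members.*

**Proof.** Assume the identity, and let $X$ cover $j$ with $|X|>n$. Split $X$ into $n+1$ nonempty parts with joins $y_0,\dots,y_n$, and put $x=j$. Since $j$ is irreducible, it equals one of the joinands on the right. So one part can be omitted.

Conversely, under the condition on covers, every join-irreducible element below the left side is below the right side. The other inequality holds in all lattices. □

By joining members of a cover, we see that a lattice of index $n\ge2$ has irredundant covers of each size $2,\dots,n$.

**Example 1.** Let $G\subset\mathbb R^d$ be finite, and let the attributes be all intersections of $G$ with half-spaces. Every object is irreducible, and the index is at most $d+1$ by Carathéodory's theorem. For points in convex position there are $2^{|G|}$ concepts. Thus bounded index does not make the lattice small.

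**Proposition 2.** *The index $n$ of $\mathfrak B(K)$ can be computed in time $N^{n+O(1)}$. Classification can be solved in time $N^{n+O(1)}$. Additional hypothesis can be solved, and a new minimal hypothesis found if one exists, in time $(N+k)^{n+O(1)}$. The implied constants are absolute.*

**Proof.** We use the construction of Berge and Duchet [3]. For sets $A_0,\dots,A_n$, let $Z(A_0,\dots,A_n)$ consist of the objects that belong to $A_i$ for at least $n$ indices $i$. Any $n$ objects of this set lie in a common $A_i$.

*The index.* We claim that the index exceeds $n$ if and only if there are an irreducible $g$ and attributes $m_0,\dots,m_n\notin g'$ with $g\in Z(m_0',\dots,m_n')''$.

If these exist, the objects of $Z$ cover $\gamma g$ and no $n$ of them do, so Lemma 1 applies. Conversely, take an irredundant cover of some $\gamma g$ with more than $n$ members. Replace each member by the objects below it, and pass to an irredundant subcover $A$. It still has more than $n$ members. For distinct $p_0,\dots,p_n\in A$, choose $m_i\in(A\setminus\{p_i\})'\setminus g'$. Then $A\subseteq Z(m_0',\dots,m_n')$, which proves the claim. We apply this test for $n=1,2,\dots$.

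*Classification.* Subsets of safe sets are safe. By Lemma 1 it suffices to try all sets of at most $n$ positive examples.

*Additional hypothesis.* Call a safe set *new* if it lies in none of the $k$ known maximal safe sets. Suppose that $A$ is an inclusion-minimal new set. If $|A|\le n$, exhaustive search finds it.

Otherwise take distinct $p_0,\dots,p_n\in A$ and known sets $A_i\supseteq A\setminus\{p_i\}$. The set $Z=Z(A_0,\dots,A_n)$ contains $A$. All its subsets of size at most $n$ are safe, so $Z$ is safe by Lemma 1 and the irreducibility of the negative examples. Thus $Z$ is new, and it is found by trying all $(n+1)$-tuples of known sets. Finally, a new set is extended greedily to a maximal one. □

## 4. Graph-theoretic interpretation of covers

**Definition 4.** An *$n$-system* consists of finite sets $P,T$ and subsets $X_{t,l}\subseteq P$ for $t\in T$ and $1\le l\le n$. A set $A\subseteq P$ *dominates* $t$ if it meets each of $X_{t,1},\dots,X_{t,n}$.

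Equivalently, we have a tripartite graph with parts $P$, $T\times\{1,\dots,n\}$ and $T$, and $A$ must dominate the $n$ neighbors of $t$.

**Lemma 3.** *Let $L$ be a finite lattice and $e_1,\dots,e_n$ an irredundant cover of $j\in J(L)$. For every $n$-system there is a reduced context $K$ with the following properties.*

1. *$\mathfrak B(K)$ is isomorphic to a sublattice of a finite power of $L$.*
2. *The set of objects is $P\cup(T\times J(L))$, and there are $|P|+|T||M(L)|$ attributes.*
3. *For $A\subseteq P$, the object $f_t=(t,j)$ lies in $A''$ if and only if $A$ dominates $t$. Moreover, $A''\cap P=A$.*

**Proof.** For $Y\subseteq P$ put
$$\varphi_t(Y)=\bigvee\{e_l: Y\cap X_{t,l}\ne\emptyset\},$$
and define
$$S=\{(Y,x)\in2^P\times L^T:\ x_t\ge\varphi_t(Y)\text{ for all }t\}.$$
Each $\varphi_t$ preserves joins, so $S$ is closed under joins. Each $\varphi_t$ is monotone, so $S$ is closed under meets. The two-element lattice embeds in $L$, and hence $S$ embeds in a power of $L$.

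For $p\in P$, let $\alpha_p$ be the least element of $S$ with $p\in Y$. It has $Y=\{p\}$ and $x_t=\varphi_t(\{p\})$. For $i\in J(L)$, let $\beta_{t,i}$ have $Y=\emptyset$, $x_t=i$, and all other coordinates $0$. Every element of $S$ is a join of such elements.

They are all join-irreducible. Indeed, a join equal to $\alpha_p$ has a joinand with $p\in Y$, and the ideal below $\beta_{t,i}$ is isomorphic to the ideal below $i$.

Dually, let $\mu_p$ be the greatest element of $S$ with $p\notin Y$. For $m\in M(L)$, let $\nu_{t,m}$ be the greatest element with $x_t\le m$. It has $Y=\{p:\varphi_t(\{p\})\le m\}$, $x_t=m$, and all other coordinates $1$. Every element of $S$ is the meet of the $\mu_p$ and $\nu_{t,m}$ above it.

They are all meet-irreducible. Indeed, $\mu_p$ is a coatom, and a meet equal to $\nu_{t,m}$ has a member with $x_t=m$.

Let $K$ be the reduced context of $S$. Its incidence relation is:

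| | attribute $\mu_q$ | attribute $\nu_{u,m}$ |
|---|---|---|
| object $p$ | $p\ne q$ | $\varphi_u(\{p\})\le m$ |
| object $(t,i)$ | always | $t\ne u$ or $i\le m$ |

We have $\bigvee_{p\in A}\alpha_p=(A,(\varphi_t(A))_t)$. Hence $A''\cap P=A$, and $f_t\in A''$ exactly when $j\le\varphi_t(A)$. By irredundancy, this happens exactly when $A$ dominates $t$. □

The next reduction splits the variables into groups, as in [20].

**Lemma 4.** *Let $L$ have an irredundant cover of size $n\ge2$, and put $s=|J(L)|+|M(L)|$. Satisfiability of a CNF with $v$ variables and $r$ clauses reduces to Classification, and to Additional hypothesis with $k=n$, for a reduced context with*
$$N\le 2n\,2^{\lceil v/n\rceil}+(r+1)s$$
*whose lattice embeds in a finite power of $L$. Given the cover and the reduced context of $L$, the reduction takes time $N^2(v+r+s)^{O(1)}$.*

**Proof.** Discard tautological clauses, and split the variables into $n$ groups of size at most $\lceil v/n\rceil$. Let $P_l$ be the set of assignments to group $l$, and let $P$ be the disjoint union of the $P_l$. If a single $p\in P$ satisfies all clauses, the formula is satisfiable. We assume this does not happen.

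Put $X_{0,l}=P_l$. For clause $t\ge1$, let $X_{t,l}$ consist of those $p\in P_l$ that make no literal of the clause true. Apply Lemma 3. Declare $P$ positive, the objects $f_t$ with $t\ge1$ negative, and all other objects undetermined. Put $g=f_0$.

A set with one element from each $P_l$ is safe exactly when it is a satisfying assignment. Therefore the formula is satisfiable if and only if some safe set meets every $P_l$. By Lemma 3, this means that there is a hypothesis for $g$.

Each set $P\setminus P_l$ is safe. It is maximal, because after adding $p\in P_l$ it dominates any clause not satisfied by $p$. Another maximal safe set exists exactly when some safe set meets every $P_l$. □

In this context there is no negative hypothesis for $g$, since every join of negative examples has $x_0=0$. So the resulting lower bounds also apply to deciding whether $g$ is classified positively.

## 5. Complexity of classification and of generating hypotheses

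### 5.1. The dichotomy

**Theorem 5.** *For a closed class $\mathcal V$, the following are equivalent.*

1. *$\mathcal V$ has finite index.*
2. *For some $n$, every yes-instance of Classification on $\mathcal V$ has a hypothesis for $g$ that is an intersection of at most $n$ positive examples.*
3. *Classification on $\mathcal V$ is defined by a first-order formula in $I,G_+,G_-,g$.*
4. *Classification on $\mathcal V$ has unbounded fan-in circuits of constant depth and polynomial size.*

*They imply each of the next two statements, and under ETH they are equivalent to each of them.*

5. *Classification on $\mathcal V$ is solvable in polynomial time.*
6. *For contexts with lattice in $\mathcal V$ and irreducible negative examples, minimal hypotheses can be generated in output-polynomial time.*

**Proof.** Lemma 1 gives $1\Rightarrow2$. Since $g\notin\emptyset''$, under statement 2 the answer is expressed by
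$$\exists p_1,\dots,p_n\in G_+\ \Big[\forall m\Big(\bigwedge_i p_iIm\to gIm\Big)\ \wedge\ \forall f\in G_-\ \exists m\Big(\bigwedge_i p_iIm\wedge\neg fIm\Big)\Big].$$
This gives $2\Rightarrow3$. Replacing quantifiers by gates gives $3\Rightarrow4$.

For $4\Rightarrow1$ we use Rossman's theorem [21]: for fixed $n$ and fixed depth, circuits detecting an $n$-clique in a $q$-vertex graph have size $\omega(q^{n/4})$. Suppose that the index is infinite and that Classification has constant-depth circuits of size $O(N^a)$, with $a\ge1$. Fix $n>8a$ and a lattice $L\in\mathcal V$ with an irredundant cover of size $n$.

Let $P_l=\{l\}\times\{1,\dots,q\}$ and $X_{0,l}=P_l$. For every pair $t=\{(b,u),(c,w)\}$ with $b<c$, put
$$X_{t,b}=\{(b,u)\},\qquad X_{t,c}=\{(c,w)\},\qquad X_{t,l}=P_l\quad(l\ne b,c).$$
Lemma 3 gives a context with $N=O(q^2)$.

Given a graph on $\{1,\dots,q\}$, declare $f_t$ negative when $u$ and $w$ are equal or nonadjacent. Declare $P$ positive and everything else undetermined. A hypothesis for $f_0$ exists exactly when the graph has an $n$-clique. The context is fixed, and each label depends on at most one input bit. We obtain constant-depth clique circuits of size $O(q^{2a})$, a contradiction.

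Proposition 2 gives $1\Rightarrow5$ and $1\Rightarrow6$. Finally, suppose that the index is infinite and that statement 5 or 6 holds. Then the instances of Lemma 4 can be solved in time $O(N^a)$, with $a\ge2$ independent of $n$. For each fixed $n$, we obtain an algorithm for 3-SAT with running time $2^{av/n}v^{O(1)}$. This contradicts ETH. □

Within the tractable range, the index determines the exponent.

**Theorem 6.** *Let $\mathcal V$ be a closed class of finite index $n\ge3$. On $\mathcal V$, Classification, and Additional hypothesis with $k=n$, are solvable in time $N^{n+O(1)}$. Under SETH, neither is solvable in time $O(N^{n-\varepsilon})$ for any $\varepsilon>0$.*

**Proof.** The upper bound is Proposition 2. For the lower bound we may assume $\varepsilon<1$. Apply Lemma 4 to a $w$-CNF and a fixed $L\in\mathcal V$ of index $n$. Then $N=O(2^{v/n})$, and the reduction takes time $N^2v^{O(1)}=O(N^{n-\varepsilon})$. So $w$-SAT would be solvable in time $O(2^{(1-\varepsilon/n)v})$ for every $w$. □

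**Corollary 7.** *Suppose that a closed class contains, for each $n\ge2$, a lattice with an irredundant cover of size $n$, and that the cover and the reduced context can be constructed in time polynomial in $n$. Then both problems are NP-complete on this class.*

**Proof.** A suitable safe set is a certificate. For hardness, take $n=v$ in Lemma 4. □

**Example 2.** Take the subsets of $\{1,\dots,n,y\}$ closed under the implications $\{1,\dots,n\}\to\{y\}$ and $\{y\}\to\{1,\dots,n-1\}$. They form a Boolean lattice with one coatom doubled. It has $n+1$ irreducibles of each kind, and its atoms cover the closure of $y$ irredundantly. Corollary 7 applies to every closed class containing these lattices.

### 5.2. Counting and size constraints

For the following problems of [17], the boundary is at index 1.

**Theorem 8.** *Consider contexts with irreducible negative examples and lattice in a closed class $\mathcal V$. If $\mathcal V$ has index 1, there is exactly one minimal hypothesis, and it is computable in polynomial time. Otherwise, counting minimal hypotheses is #P-complete, and finding a hypothesis of minimum size, or one supported by the most positive examples, is NP-hard.*

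**Proof.** For index 1, Lemma 1 shows that the union of all safe singletons is the greatest safe set.

Otherwise take an irredundant cover $e_1,e_2$ in some $L\in\mathcal V$. For a graph $\Gamma$, let $P$ be its vertex set and $T$ the set of ordered pairs $t=(u,w)$ of adjacent vertices. Put $X_{t,1}=\{u\}$ and $X_{t,2}=\{w\}$. Apply Lemma 3, with $P$ positive, all $f_t$ negative and the rest undetermined.

The safe sets are the independent sets of $\Gamma$, and the hypothesis $A'$ is supported exactly by $A$. Counting maximal independent sets is #P-complete [22], and finding a largest one is NP-hard even in cubic graphs [11].

It remains to consider the size of $A'$. Let $\delta_l$ be the number of $m\in M(L)$ with $e_l\not\le m$. If $\Gamma$ is cubic and $A$ is independent, then
$$|A'|=|M|-(1+3\delta_1+3\delta_2)|A|.$$
So smallest hypotheses correspond to largest independent sets. □

## 6. Complexity in modular varieties

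Let $\mathrm{Sub}(\mathbb F_q^n)$ be the lattice of subspaces of $\mathbb F_q^n$. The next lemma is a form of Huhn's description of $n$-distributive modular lattices [12]. We prove the version that we need.

**Lemma 9.** *A finite modular lattice $L$ of index $n\ge4$ has an interval isomorphic to $\mathrm{Sub}(\mathbb F_q^n)$ for some prime power $q$, and $|J(L)|\ge q^{n-1}$.*

**Proof.** Let $X$ be an irredundant cover of $j$ with $|X|=n$. Consider the order ideals of $J(L)$ that cover $j$ and whose members lie below members of $X$. Choose a minimal one, and let $e_1,\dots,e_r$ be its maximal elements. Put $u=\bigvee_i(e_i)_*$. Minimality gives
$$j\not\le u\vee\bigvee_{l\ne i}e_l\qquad\text{for every }i.\tag{1}$$
Hence $r\le n$ by Lemma 1. Also $r\ge n$, because $X$ is irredundant.

By modularity and (1), the elements $u\vee e_i$ are independent atoms of the interval $Q=[u,\bigvee_i e_i]$. So $Q$ is a complemented modular lattice of length $n$. Since $[j\wedge u,j]\cong[u,j\vee u]$, the element $j\vee u$ is join-irreducible in $Q$, and therefore an atom.

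If $Q$ were a nontrivial direct product, this atom would lie below the join of those $u\vee e_i$ that belong to its own factor, contrary to (1). Thus $Q$ is a finite irreducible projective geometry of dimension $n-1\ge3$. By the coordinatization theorem, $Q\cong\mathrm{Sub}(\mathbb F_q^n)$ [4].

There are at least $q^{n-1}$ atoms in $Q$, and each has the form $u\vee i$ with $i\in J(L)$. □

Call a prime $p$ *admissible* for a variety $\mathcal V$ if $\mathrm{Sub}(\mathbb F_p^d)\in\mathcal V$ for all $d$.

**Theorem 10.** *Let $\mathcal V$ be a nontrivial variety of modular lattices.*

1. *Suppose that $p$ is its least admissible prime. On $\mathcal V$, Classification is solvable in time $N^{\log_pN+O(1)}$, and Additional hypothesis in time $(N+k)^{\log_pN+O(1)}$. Under SETH, neither exponent can be replaced by $(1-\varepsilon)\log_pN$ with $\varepsilon>0$.*
2. *If $\mathcal V$ is defined by finitely many identities and has no admissible prime, then it has finite index.*

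**Proof.** Extension of scalars embeds $\mathrm{Sub}(\mathbb F_\ell^n)$ in $\mathrm{Sub}(\mathbb F_q^n)$ when $q$ is a power of the prime $\ell$. So if $L\in\mathcal V$ in Lemma 9, then $\mathrm{Sub}(\mathbb F_\ell^n)\in\mathcal V$.

(1) The finitely many primes below $p$ are not admissible. For large $n$ we therefore have $q\ge p$ in Lemma 9. Hence $n\le\log_pN+O(1)$, and Proposition 2 gives the upper bounds.

In $\mathrm{Sub}(\mathbb F_p^n)$, the coordinate axes cover the line through $(1,\dots,1)$ irredundantly. This lattice has fewer than $p^n$ irreducibles of each kind. Given a $w$-CNF, apply Lemma 4 with $n=\lceil\sqrt{v/\log_2p}\,\rceil$. Then $N\le p^nv^{O(1)}$, and the reduction takes time $2^{o(v)}$. For $0<\varepsilon<1$,
$$(N+n)^{(1-\varepsilon)\log_pN}\le 2^{(1-\varepsilon+o(1))v}.$$
As $w$ is arbitrary, the improved exponent contradicts SETH.

(2) We use a dimension argument of the kind found in [13]. Write the defining identities as inequalities $\sigma\le\rho$ between lattice terms. Let $b$ bound the number of variable occurrences in each $\sigma$. If the index is infinite, then $\mathrm{Sub}(\mathbb F_\ell^b)\in\mathcal V$ for some prime $\ell$. We show that $\ell$ is admissible.

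Suppose that subspaces $U=(U_i)$ of some $\mathbb F_\ell^d$ admit a vector $z\in\sigma(U)\setminus\rho(U)$. There are subspaces $W_i\subseteq U_i$ with $z\in\sigma(W)$, whose total dimension is at most the number of variable occurrences in $\sigma$. This follows by induction on $\sigma$:

- For a variable, take the span of $z$.
- For a meet, add the two families obtained for $z$.
- For a join, write $z=z_1+z_2$ and add the families obtained for $z_1$ and $z_2$.

By monotonicity, $z\notin\rho(W)$. So the inequality fails in dimension at most $b$, a contradiction. □

For the variety of all modular lattices, $p=2$.

## 7. The assumptions on examples

Irreducibility cannot simply be dropped. With reducible negative examples, generation in Boolean lattices includes hypergraph dualization, which has no output-polynomial algorithm under ETH [16].

Classification also becomes NP-hard in distributive lattices. Apply Lemma 3 to the two-element lattice with $n=1$. Let $P$ be the set of literals of a CNF, and let the sets $X_{t,1}$ be the singletons and the pairs of opposite literals. Now add reducible objects, which does not change the lattice. Let $g$ be the join of the objects $f_t$ for the pairs. For each clause, add a negative example that is the join of the objects $f_t$ for its falsifying literals. With $P$ positive, a hypothesis for $g$ exists exactly when the CNF is satisfiable.

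Undetermined examples matter too. A lattice is *meet-semidistributive* if $x\wedge y=x\wedge z$ implies $x\wedge y=x\wedge(y\vee z)$. It is *semidistributive* if the dual condition also holds. Doubling an interval preserves semidistributivity [5,9]. By Example 2, Classification is therefore NP-complete on semidistributive lattices. This changes if $g$ is the only undetermined example.

**Proposition 11.** *If $\mathfrak B(K)$ is meet-semidistributive and $G_\tau=\{g\}$, then Classification is solvable in polynomial time.*

**Proof.** Put $j=\gamma g$ and $B=\{h\in G:\gamma h<j\}$. The join of $B$ is $j_*$. Suppose that $A$ is safe and $g\in A''$. Then $B\subseteq A''$, so $B\subseteq G_+$.

If $j\wedge(j_*\vee\gamma p)=j_*$ for all $p\in A$, meet-semidistributivity contradicts $g\in A''$. Hence $g\in(B\cup\{p\})''$ for some $p\in A$, and $B\cup\{p\}$ is safe. It suffices to test the sets of this form. □

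Generation, however, remains hard. The following reduction follows the general plan of [2,6,15]. A related hardness result for acyclic convex geometries is given in [1].

**Theorem 12.** *Additional hypothesis is NP-complete for reduced contexts with semidistributive concept lattice and $G_\tau=\emptyset$.*

**Proof.** Take a CNF with $r\ge1$ distinct clauses, each on exactly three of the variables $x_1,\dots,x_v$. We may assume that $x_v$ occurs in no clause and that no variable occurs in all clauses. Let $\Lambda$ be the set of literals, $\Pi_l=\{x_l,\neg x_l\}$, and $a_i$ the set of three literals falsifying clause $i$.

*The lattice.* For $c\in\{0,\dots,v\}^r$, let $D_c$ consist of the pairs $(Y,d)$, where $Y\subseteq\Lambda$ and the $d_i$ are integers with $0\le d_i\le c_i$, such that for every $i$:

- if $a_i\not\subseteq Y$, then $d_i=0$;
- if $a_i\subseteq Y$, then $d_i=c_i$ or $Y\cap\Pi_{d_i+1}=\emptyset$.

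This set has a greatest element and is closed under componentwise meets, so it is a lattice. The lattice $D_0$ is Boolean.

Increasing $c_i<v$ by one affects only the elements of the filter $F=\{(Y,d):a_i\subseteq Y,\ d_i=c_i\}$. The elements of
$$C=\{(Y,d)\in F:Y\cap\Pi_{c_i+1}=\emptyset\}$$
receive two copies, with $d_i=c_i$ and $d_i=c_i+1$. The other elements of $F$ receive only the upper copy.

If $C$ is nonempty, it is down-closed in $F$, closed under meets, and has a greatest element, with $Y=\Lambda\setminus\Pi_{c_i+1}$. So $C$ is an interval, and the step doubles it. If $C$ is empty, the lattice is unchanged up to isomorphism. Hence $D=D_{(v,\dots,v)}$ is semidistributive.

*The context.* As objects take the least elements satisfying $\lambda\in Y$, for $\lambda\in\Lambda$, and the least elements $y_{i,l}$ satisfying $d_i\ge l$. As attributes take the greatest elements satisfying $\lambda\notin Y$ and, whenever $a_i\cap\Pi_l=\emptyset$, the greatest element satisfying $Y\cap\Pi_l=\emptyset$ and $d_i\le l-1$.

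Every $(Y,d)$ is the join of the objects below it. It is also the meet of the attributes above it: those of the first kind determine $Y$, and when $a_i\subseteq Y$ and $d_i<v$, the one with $l=d_i+1$ determines $d_i$. Removing duplicate and reducible rows and columns gives the reduced context of $D$ in polynomial time.

The element $y_{i,v}$ has $Y=a_i$, $d_i=v$, and all other $d$-coordinates zero. Its unique lower cover has $Y=a_i$ and $d_i=v-1$, so it is irreducible. Declare the $y_{i,v}$ negative and all other objects positive. Call $(Y,d)$ *good* if all $d_i<v$. Minimal hypotheses correspond to maximal good elements.

*The known hypotheses.* Let $b_l$ have $Y=\Lambda\setminus\Pi_l$, with $d_i=l-1$ if $a_i\cap\Pi_l=\emptyset$ and $d_i=0$ otherwise. The literal set of a good element above $b_l$ contains some $a_i$, so it misses some pair. That pair can only be $\Pi_l$, and this determines all the $d_i$. Thus $b_1,\dots,b_v$ are maximal good elements.

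Let $(Y,d)$ be good. If $Y$ contains some $a_i$, put $l=1+\max\{d_i:a_i\subseteq Y\}$. Then $Y\cap\Pi_l=\emptyset$ and $(Y,d)\le b_l$. If $Y$ contains no $a_i$, then $d=0$, and $(Y,0)\le b_l$ exactly when $Y$ misses $\Pi_l$.

Consequently, another maximal good element exists if and only if some $Y$ meets every pair and contains no $a_i$. This is equivalent to satisfiability. □

In the terminology of [2], testing duality of two antichains is thus coNP-complete in semidistributive lattices.

## 8. Conclusion

For irreducible examples, with undetermined examples counted in the concept lattice, we have determined the varieties on which classification and generation of minimal hypotheses are tractable, assuming ETH. Table 1 summarizes the results for Classification. The same bounds hold for Additional hypothesis, with $N+k$ as the base.

**Table 1**

| Closed class | Upper bound | Lower bound |
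|---|---|---|
| Index $n<\infty$ | $N^{n+O(1)}$ | no $O(N^{n-\varepsilon})$ for $n\ge3$ (SETH) |
| Infinite index | | not polynomial (ETH); not first-order definable |
| Modular variety with least admissible prime $p$ | $N^{\log_pN+O(1)}$ | no $N^{(1-\varepsilon)\log_pN}$ (SETH) |
| Semidistributive lattices | in NP | NP-hard |

We have not classified the varieties for data in which every example other than the one being classified is labeled. The upper bounds remain valid there, but Proposition 11 shows that the boundary for classification is different.
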